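\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\ts}{\theta^\star}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rms}[1]{\|#1\|_{L^2}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Split}{Split}
\DeclareMathOperator{\Step}{Step}
\title{The Price of Heterogeneity in Nonlinear Federated Stochastic Approximation below the Mixing Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
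\begin{document}
\maketitle

\begin{abstract}
We study the federated stochastic approximation problem of Zhu, Heath and Mitra. Each of $M$ agents has its own Markov chain and its own $L$-Lipschitz operator, and the agents seek the root of the average operator, which is 1-point strongly monotone with constant $\mu$. Existing guarantees require every trajectory to be longer than the mixing time. We determine what is possible with $N$ stationary observations per agent when only the relaxation time is bounded. With $\kappa=L/\mu$, the best dimension-free mean-square error decays as $N^{-\Theta(\min\{1,\,1/\kappa+M/\kappa^2\})}$. In particular, order $\kappa^2$ agents are necessary and sufficient for a $1/N$ rate that does not involve the mixing time. If the operators are affine, or if the agents share one mean operator, then $O(\kappa\log\kappa)$ agents suffice. Between these thresholds, the combination of heterogeneity and nonlinearity therefore raises the sample complexity to a large power. The upper bound comes from a new algorithm that recursively averages over halves of the trajectories. The lower bound holds for all randomized algorithms that evaluate the sampled operators, and it rests on a conservation law for polynomials on the unit circle.
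\end{abstract}

\section{Introduction}

Stochastic approximation (SA) finds a root of an operator that can be evaluated only on random observations. Stochastic gradient descent, temporal difference (TD) learning and Q-learning are all of this form. In control and reinforcement learning the observations usually come from a Markov chain. In federated learning there are many such chains, and they need not be alike.

\textbf{The Federated SA Setup.} We adopt the model of Zhu, Heath and Mitra~\cite{ZHM}. Agent $i\in[M]$ observes $N$ steps of a Markov chain with stationary law $\pi_i$. It can evaluate an $L$-Lipschitz map $G_i(\cdot,o):\R^d\to\R^d$ for each state $o$ that it has observed. With $\bar G_i=\E_{o\sim\pi_i}G_i(\cdot,o)$, the task is
\begin{equation}
\boxed{\text{solve }\ \bar G(\ts)=0,\qquad \bar G:=\frac1M\sum_{i=1}^M\bar G_i .}
\end{equation}
Only the average $\bar G$ is assumed to be 1-point strongly monotone, with constant $\mu$. We write $\kappa=L/\mu\ge1$. The \texttt{FedHSA} algorithm of~\cite{ZHM} has mean-square error (MSE) proportional to $1/(MN)$, up to logarithms, with no bias from heterogeneity. Its bound contains the largest mixing time $\tmix$ among the agents as a factor, and it applies only when $N\gtrsim\kappa^2\tmix$. Whether this dependence can be improved is one of the open questions of~\cite{ZHM}.

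\subsection{Motivation and Related Work}

\begin{enumerate}
\item \textbf{Motivation 1: Chains That Decorrelate before They Mix.} The variance of a stationary time average is controlled by the relaxation time $\trel$, which can be far smaller than $\tmix$. A random walk on a bounded-degree expander with $2^k$ states has $\trel=O(1)$ and $\tmix=\Theta(k)$. Nevertheless, the standard finite-time bounds for SA are stated through $\tmix$~\cite{SY,Chen,Mou}. The lower bounds of~\cite{Nagaraj,Sarkar} use chains for which the two times are comparable.

\emph{Research Gap:} These results do not say what SA can achieve when $\trel\ll N\lesssim\tmix$.

\item \textbf{Motivation 2: The Cost of Heterogeneity.} A linear speedup under Markovian sampling was proved for identical environments in~\cite{Khod}, and for different environments, up to a bias, in~\cite{Wang,Zhang}. Drift correction removes the bias caused by local steps, for affine operators in~\cite{Mangold} and for nonlinear ones in~\cite{ZHM}. This progression suggests that heterogeneity and nonlinearity complicate the design of algorithms but carry no statistical cost.

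\emph{Research Gap:} The evidence for this view comes from data that are independent or have had time to mix.
\end{enumerate}

\begin{table}[t]
\centering
\caption{When is the MSE of order $1/N$, with constants that do not depend on $d$?}
\begin{tabular}{lllll}
\toprule
Work & Operators & Heterogeneous & Needs $N\gtrsim\tmix$ & Number of agents\\
\midrule
\cite{ZHM} (up to logarithms) & nonlinear & yes & yes & any\\
Proposition~\ref{prop}(b) & affine & yes & no & $O(\kappa)$ suffice\\
Proposition~\ref{prop}(c) & nonlinear & no & no & $O(\kappa\log 2\kappa)$ suffice\\
Theorems~\ref{thm:up} and~\ref{thm:low} & nonlinear & yes & no & threshold is $\Theta(\kappa^2)$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Key Questions.} Mixing supplies observations that are nearly independent of the current iterate. A federated system has a second source of independence, namely the other agents.

\smallskip\noindent
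\emph{Can collaboration take the place of mixing? If it can, how many agents are needed, and does heterogeneity change the answer?}
\smallskip

\textbf{Contributions.}

$\bullet$ \textbf{Linear Speedup without a Mixing Time.} With $M\ge C\kappa^2$ agents, our algorithm \texttt{FedRHA} has a variance term proportional to $\trel/(MN)$. Neither $\tmix$ nor $d$ appears anywhere in its guarantee (Theorem~\ref{thm:up}).

$\bullet$ \textbf{A Matching Lower Bound.} With fewer agents, no algorithm has a dimension-free rate faster than $N^{-C(1/\kappa+M/\kappa^2)}$ (Theorem~\ref{thm:low}). This determines the optimal exponent up to universal constants for all $M$ and $\kappa$ (Corollary~\ref{cor}).

$\bullet$ \textbf{A Statistical Price of Heterogeneity.} Removing either heterogeneity or nonlinearity lowers the sufficient number of agents to about $\kappa$ (Proposition~\ref{prop}). The class introduced in~\cite{ZHM} is thus strictly harder than both of its natural subclasses.

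\textbf{More Related Work.} Other refinements of the mixing time concern different questions. The spectral gap bounds the asymptotic bias of linear SA~\cite{Huo}. Hitting times govern tabular TD learning~\cite{Peng}. The average of the agents' mixing times controls certain federated generalization gaps~\cite{Kavian}.

Our proofs borrow several ideas. Subsample averaging is known to stabilize estimators~\cite{BY,SBW}, and stability is known to limit overfitting~\cite{BE}. Chain-like hard instances hidden by a random rotation are standard in oracle complexity~\cite{WS,CDHS}. The multiplier in Lemma~\ref{lem:mult} is an analytic cut-off function of the kind used by Havin, Bourgain and Kislyakov in the theory of Hardy spaces; see~\cite{Kis}.

\section{Setting and Motivation}
\subsection{Setting}

Throughout, $\|\cdot\|$ is the Euclidean norm and $\rms{X}^2=\E\|X\|^2$. The letters $c,C$ denote positive universal constants whose values may change. The first two assumptions are those of~\cite{ZHM}.

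\begin{assumption}[Lipschitzness]\label{a1}
Every $G_i(\cdot,o)$ is $L$-Lipschitz. For some $\sigma>0$ we have $\|\ts\|\le\sigma$ and $\|G_i(\theta,o)\|\le L(\|\theta\|+\sigma)$ for all $i,\theta,o$.
\end{assumption}

\begin{assumption}[1-point strong monotonicity]\label{a2}
We have $\bar G(\ts)=0$ and $\ip{\bar G(\theta)}{\theta-\ts}\le-\mu\|\theta-\ts\|^2$ for all $\theta$.
\end{assumption}

\begin{assumption}[Relaxation time]\label{a3}
Each chain is finite, irreducible, aperiodic and stationary. For a known integer $\trel$, its transition operator $P_i$ satisfies $\|P_i^{\trel}f\|_{L^2(\pi_i)}\le\frac12\|f\|_{L^2(\pi_i)}$ for every $f$ of mean zero.
\end{assumption}

\begin{assumption}[Independence]\label{a4}
The $M$ chains are mutually independent.
\end{assumption}

For reversible chains, $\trel$ can be taken of the order of the largest inverse absolute spectral gap. Stationarity models systems that were already running when learning began. From an arbitrary initial state, some burn-in is needed even to estimate a mean.

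An \emph{algorithm} sees all $MN$ observed states. It adaptively requests values $G_i(\theta,o)$, where $\theta\in\R^d$ is arbitrary and $o$ was observed by agent $i$, and then outputs $\hat\theta$. It may be randomized, reuse observations and communicate freely. Its number of evaluations must have a finite bound that does not depend on $d$. This model includes \texttt{FedHSA}.

Our algorithms keep every $\trel$-th observation and discard the rest. Each agent then has
\[
n:=\lceil N/\trel\rceil
\]
observations from a chain with relaxation time $1$. We measure the noise at the root by
\[
\sigma_\star^2:=\frac1M\sum_i\E\|G_i(\ts,o)-\bar G_i(\ts)\|^2\le4L^2\sigma^2 .
\]
This quantity does not involve the differences between the vectors $\bar G_i(\ts)$.

\subsection{Motivation for a New Algorithm}

The following benchmarks are proved in Appendix~\ref{app:basic}.

\begin{proposition}\label{prop}
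Under Assumptions~\ref{a1}--\ref{a4}, there are algorithms with the following MSE.
\begin{enumerate}
\item[(a)] For every $M$: at most $C\sigma^2n^{-1/(16\kappa)}$.
\item[(b)] If every $G_i(\cdot,o)$ is affine and $M\ge8\kappa$: at most $C\kappa^2\sigma^2/(Mn)$.
\item[(c)] If $\bar G_1=\dots=\bar G_M$ and $M\ge C\kappa\log(2\kappa)$: at most $(2\kappa)^C\sigma^2/n$.
\end{enumerate}
\end{proposition}

The arguments for (b) and (c) do not extend to the general problem. In (b), linearity lets us track the dependence of the iterate on each set of agents separately. In (c), one agent can make progress alone while the others save their data. In general every step needs all the agents, and a nonlinear map can combine their noise in an arbitrary way.

\section{Proposed Algorithm: \texttt{FedRHA}}

A \emph{window} is a block of consecutive observations. An \emph{estimator of shape} $(w_1,\dots,w_M)$ is a function $\varphi(W_1,\dots,W_M)\in\R^d$, where $W_i$ is a window of length $w_i$ from agent $i$. Given such windows, put
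\[
\hat G_i(\theta)=\frac1{w_i}\sum_{o\in W_i}G_i(\theta,o),\qquad \hat G=\frac1M\sum_i\hat G_i .
\]
\texttt{Federated Recursive Half-sample Averaging (FedRHA)} builds an estimator from two operations:
\begin{equation}
\boxed{
\begin{aligned}
\Step\varphi&=\varphi+\eta\,\hat G(\varphi),\\
(\Split_i\varphi)(\dots,W'W'',\dots)&=\tfrac12\varphi(\dots,W',\dots)+\tfrac12\varphi(\dots,W'',\dots).
\end{aligned}}
\end{equation}
The first keeps the shape. The second doubles $w_i$, and $W',W''$ are the two halves of the new window of agent $i$.

\textbf{The Core Idea.} A step is biased to the extent that $\varphi$ depends on the data of the agents who evaluate it. We do not try to keep this dependence small. If $\varphi$ depends strongly on agent $i$, then $\Split_i$ removes a correspondingly large amount of variance. Splitting a single random agent turns out to pay for the bias of a step taken by all the agents.

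The parameters are integers $R\ge1$ and $J\ge0$ with $JR\le\log_2n$, and a number $\beta>0$. We require
\begin{equation}\label{eq:par}
\beta\le\frac{M}{C_0\kappa^{2+1/R}},\qquad K=\lceil320\kappa^2\beta R\rceil,\qquad \eta=\frac{\beta R}{\mu K},\qquad p=\frac{320\eta L^2}{\mu},
\end{equation}
where $C_0=3\cdot10^5$. Note that $p\le1$. We have not optimized the constants.

\begin{algorithm}[t]
\caption{\texttt{FedRHA}}
\begin{algorithmic}[1]
\State Set $w=\lfloor n/2^{JR}\rfloor$ and $\varphi\equiv0$, of shape $(w,\dots,w)$.
\For{each of $J$ epochs}
\State $\varphi_{\rm old}\gets\varphi$.
\For{$k=1,\dots,K$}
\State With probability $p$, draw an agent $i$ uniformly at random.
\State If an agent $i$ was drawn and has fewer than $R$ earlier draws in this epoch, $\varphi\gets\Split_i\varphi$.
\State $\varphi\gets\Step\varphi$.
\EndFor
\State If more than $M/(32\kappa)$ agents were drawn at least $R$ times in this epoch, $\varphi\gets\varphi_{\rm old}$.
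\State $w\gets2^Rw$. Give $\varphi$ the shape $(w,\dots,w)$ by ignoring the extra observations.
\EndFor
\State Output the value of $\varphi$ on the first $w$ observations of each agent.
\end{algorithmic}
\end{algorithm}

The draws do not depend on the data, so the server can make them in advance and unroll the recursion into a tree. It evaluates the tree in $JK$ rounds. In each round it sends points and window indices, and the agents return window averages. A round may involve up to $2^{JK}$ vectors. For constant $\beta$ this means $O(\kappa^2\log n)$ rounds and $n^{O(\kappa^2)}$ evaluations per agent. Thus \texttt{FedRHA} establishes what is statistically possible, but it is not computationally efficient.

\section{Main Results and Discussion}

\begin{theorem}[\textbf{No Mixing Time}]\label{thm:up}
Under Assumptions~\ref{a1}--\ref{a4}, \texttt{FedRHA} has the following guarantees.
\begin{enumerate}
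\item[(a)] If $3\le\beta\le M/(C_0\kappa^{2+1/R})$ and $J=\lfloor(\log_2n)/R\rfloor$, then
\[
\E\|\hat\theta-\ts\|^2\le\Big(\frac{2^R}{n}\Big)^{\beta}\|\ts\|^2+\frac{60\cdot2^R\,\sigma_\star^2}{\mu^2Mn}.
\]
\item[(b)] For every $M$ and every $n\ge4\kappa^2$, the choice $J=1$, $R=\lfloor\frac12\log_2n\rfloor$, $\beta=M/(2C_0\kappa^2)$ gives
\[
\E\|\hat\theta-\ts\|^2\le2n^{-M/(8C_0\kappa^2)}\|\ts\|^2+\frac{30\,\sigma_\star^2}{\mu^2M\sqrt n}.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[\textbf{Lower Bound}]\label{thm:low}
There are universal constants $c_1,C_1$ with the following property. Suppose that $\lambda:=C_1(1/\kappa+M/\kappa^2)\le1$. For every $N$ and every algorithm, there is an instance satisfying Assumptions~\ref{a1}--\ref{a4} with $\sigma=\trel=1$ on which
\[
\E\|\hat\theta-\ts\|^2\ge\frac{c_1}{M^2+\kappa}\,N^{-\lambda}.
\]
The chains in this instance are reversible and have mixing time $O(N)$.
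\end{theorem}

For fixed $M,L,\mu$, let $\mathcal R(N)$ be the infimum over algorithms of the worst MSE over all instances with $\sigma=\trel=1$.

\begin{corollary}[\textbf{Main Result}]\label{cor}
For all $M\ge1$ and $\kappa\ge1$, every limit point of $-\log\mathcal R(N)/\log N$ as $N\to\infty$ lies within universal constant factors of
\[
\min\Big\{1,\ \frac1\kappa+\frac M{\kappa^2}\Big\}.
\]
If $M\ge6C_0\kappa^2$, the limit exists and equals $1$.
\end{corollary}

\begin{proof}
Proposition~\ref{prop}(a) and Theorem~\ref{thm:up}(b) bound the limit points from below. Theorem~\ref{thm:low} bounds them from above when $\lambda\le1$. They never exceed $1$, because $G_i(\theta,o)=\mu(o-\theta)$ with i.i.d.\ signs $o$ is the problem of estimating a Bernoulli mean. The last claim is Theorem~\ref{thm:up}(a) with $R=\lceil\log_2 2\kappa\rceil$ and $\beta=3$.
\end{proof}

Theorems~\ref{thm:up} and~\ref{thm:low} are proved in Appendices~\ref{app:up} and~\ref{app:low}.

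\textbf{Discussion.}

$\bullet$ \emph{Linear Speedup.} Fix $R$ and let $M\ge3C_0\kappa^{2+1/R}$. The variance term in Theorem~\ref{thm:up}(a) is then $O(\trel\sigma_\star^2/(\mu^2MN))$, the same order as for estimating a mean. At the threshold $M=6C_0\kappa^2$, our bound is larger than this by a factor $O(\kappa)$.

$\bullet$ \emph{Three Regimes.} The first $\kappa$ agents do not change the order of the exponent. Between $\kappa$ and $\kappa^2$ agents, the exponent grows in proportion to $M$. Over this range the sample complexity for MSE $\varepsilon$ falls from $\varepsilon^{-\Theta(\kappa)}$ to $\varepsilon^{-1}$, which is much more than a linear speedup. Beyond that, the usual factor $1/M$ takes over.

$\bullet$ \emph{The Price of Heterogeneity.} Take $M=\lceil\kappa^{3/2}\rceil$ with $\kappa$ large. Affine problems and homogeneous problems need only $\mathrm{poly}(\kappa)/\varepsilon$ observations per agent. Nonlinear heterogeneous problems can need $(c\kappa^{-3}/\varepsilon)^{c\sqrt\kappa}$.

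$\bullet$ \emph{Scope.} The hard instance depends on $N$, and its dimension is very large. Theorem~\ref{thm:low} therefore limits dimension-free guarantees, which is the type proved in~\cite{ZHM}. It is consistent with that paper, whose rate takes effect once $N$ is well beyond the mixing time.

\section{Challenges and Proof Sketch}

Suppose that the part of an iterate that depends on the data of agent $i$ has size $h_i$, and that the MSE is $v$. Before the chain has mixed, the operators sampled by agent $i$ can recognize this part and deviate from their mean by $Lh_i$. Assumption~\ref{a2} becomes useless once the average of the $h_i$ exceeds $\sqrt v/\kappa$.

\textbf{Upper Bound.} Up to constants and noise at the root, a random split followed by a step changes the MSE by
\[
-\eta\mu v+\frac{\eta L\sqrt v}{M}\sum_ih_i-\frac1M\sum_ih_i^2 .
\]
For $\eta=c\mu/L^2$ this is at most $-c'v/\kappa^2$, whatever the $h_i$ are. Each agent can be split $\log_2n$ times, so about $M\log n$ steps are available. This gives the exponent $M/\kappa^2$.

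\textbf{Lower Bound.} We trap the algorithm in a data-dependent linear subspace. The root has coordinates of size $(1-\beta)^t$ at levels $t=0,1,\dots$. Inside the subspace, each unit of signal at level $t$ comes with \emph{marks} of total weight $2^t$ on the states that the agents have visited. Spreading this weight over $N$ states reduces its norm only by $\sqrt N$. Levels beyond $\frac12\log_2N$ are therefore out of reach.

The operator must double the weight of the marks at every level. This conflicts with monotonicity unless the output is bounded in terms of the \emph{average} size of the agents' marks. An algorithm can make the marks of a few agents large and the rest small, so the operator must shrink the large marks and enlarge the others. The algorithm can also combine responses linearly, so the rebalancing must conserve a linear quantity.

We give agent $j$ an arc $I_j$ of the unit circle. The weight is now a polynomial $s$, and agent $j$ pays only for the norm of $s$ on $I_j$. The conserved quantity is $s(0)$. Multiplying by a suitable polynomial $q$ with $q(0)=1$ rebalances the arcs and leaves $s(0)$ unchanged. The resulting instance has condition number $O(1/\beta+\sqrt{M/\beta})$. Solving for $\beta$ gives $1/\kappa+M/\kappa^2$.

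\section{Conclusion}

For heterogeneous nonlinear SA, order $\kappa^2$ independent agents can replace a bound on the mixing time, and fewer cannot. Three questions remain.
\begin{enumerate}
\item Can Theorem~\ref{thm:up} be matched with $\mathrm{poly}(\kappa,M,N)$ evaluations?
\item Does Theorem~\ref{thm:low} hold in dimension polynomial in $M$, $N$ and the number of evaluations?
\item Is the extra factor $\kappa$ in the variance term necessary when $M$ is of order $\kappa^2$?
\end{enumerate}

\appendix
\section{Basic Results}\label{app:basic}

Let $\sE_i$ denote expectation over the data of agent $i$, with the other agents' data held fixed, and let $\sD_i=I-\sE_i$. By Assumption~\ref{a4}, these are commuting orthogonal projections of $L^2$. For an estimator $\varphi$ define
\[
v(\varphi)=\rms{\varphi-\ts}^2,\qquad h_i(\varphi)=\rms{\sD_i\varphi}.
\]
Then $v(\varphi)=v(\sE_i\varphi)+h_i(\varphi)^2$. By stationarity, these quantities do not depend on where the windows start.

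If $f$ and $g$ are centered vector-valued functions of the state, Assumption~\ref{a3} gives
\begin{equation}\label{eq:corr}
|\E\ip{f(o_s)}{g(o_t)}|\le2^{-|s-t|}\rms{f}\rms{g}
\end{equation}
along the retained observations. Hence the average of $f$ over a window of length $w$ has second moment at most $3\rms{f}^2/w$. In particular, if all windows have length at least $w$, then
\begin{equation}\label{eq:noise}
\rms{\hat G(\ts)}^2\le\frac{3\sigma_\star^2}{Mw}.
\end{equation}

\begin{lemma}\label{lem:split}
Let $\varphi'=\Split_i\varphi$. Then $h_i(\varphi')^2\le\frac34h_i(\varphi)^2$ and $v(\varphi')\le v(\varphi)-\frac14h_i(\varphi)^2$. Moreover, $h_j(\varphi')\le h_j(\varphi)$ for all $j$.
\end{lemma}

\begin{proof}
Fix the other agents' data, and regard $a=\sD_i\varphi$ as a centered function of the window of agent $i$. Let $o'$ be the last state of $W'$ and $o''$ the first state of $W''$. By the Markov property and~\eqref{eq:corr},
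\[
\E\ip{a(W')}{a(W'')}=\E\ip{\E[a(W')\mid o']}{\E[a(W'')\mid o'']}\le\tfrac12\rms{a}^2 .
\]
So $\frac12(a(W')+a(W''))$ has second moment at most $\frac34\rms a^2$. Averaging over the other agents proves the first claim. The second follows because $\sE_i\varphi'=\sE_i\varphi$. For $j\ne i$, the last claim is the triangle inequality.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop}}]
Parts (a) and (c) use the extragradient map~\cite{Kor}
\[
X(\theta)=\theta+\frac{\bar G(\tilde\theta)}{2L},\qquad\tilde\theta=\theta+\frac{\bar G(\theta)}{2L}.
\]
Since $\|X(\theta)-\tilde\theta\|\le\frac12\|\tilde\theta-\theta\|$,
\begin{align*}
\|X(\theta)-\ts\|^2&=\|\theta-\ts\|^2+\tfrac1L\ip{\bar G(\tilde\theta)}{\tilde\theta-\ts}+\|X(\theta)-\tilde\theta\|^2-\|\tilde\theta-\theta\|^2\\
&\le\|\theta-\ts\|^2-\tfrac1\kappa\|\tilde\theta-\ts\|^2-\tfrac34\|\tilde\theta-\theta\|^2\le\big(1-\tfrac1{8\kappa}\big)^2\|\theta-\ts\|^2 .
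\end{align*}
Let $\hat X$ be the same map with $\bar G$ replaced by $\hat G$ in (a), or by one $\hat G_i$ in (c), on windows of length $w$. This map is $2$-Lipschitz. At a fixed point $\theta$, the empirical operator has root-mean-square error at most $\sqrt{3/w}\,L(\|\theta-\ts\|+2\sigma)$. Applying this at $\theta$ and at $\tilde\theta$ gives
\begin{equation}\label{eq:eg}
\rms{\hat X(\theta)-X(\theta)}\le2(\|\theta-\ts\|+2\sigma)/\sqrt w .
\end{equation}

\emph{Part (a).} Take $w=n$. By~\eqref{eq:eg} and induction, $\rms{\hat X^k(0)-X^k(0)}\le2^k\cdot6\sigma/\sqrt n$. Also $\|X^k(0)-\ts\|\le e^{-k/(8\kappa)}\sigma$. Choose $k=\lfloor\frac14\log_2n\rfloor$.

\emph{Part (c).} Let $k$ be the least integer with $(3/4)^{k/2}\le1/(64\kappa)$. Start from $\varphi\equiv0$ with all windows of length $w_0=\lceil(64\kappa)^2\rceil$; if $n<w_0$, output $0$. A sweep visits each agent $i$ in turn, applies $\Split_i$ exactly $k$ times, and then applies the map $\hat X$ of that agent. In sweep $s$ this map uses a window of length $w_s=2^{sk}w_0$.

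Let $u$ be the root-mean-square error before a visit, and let $\varphi$ be the estimator after the splits. Lemma~\ref{lem:split} gives $\rms{\hat X(\varphi)-\hat X(\sE_i\varphi)}\le u/(32\kappa)$. The point $\sE_i\varphi$ is independent of agent $i$, so~\eqref{eq:eg} applies to it. The error after the visit is thus at most $(1-\frac1{16\kappa})u+4\sigma/\sqrt{w_s}$.

If $M\ge16\kappa k$, the errors after successive sweeps satisfy $u_s\le2^{-k}u_{s-1}+64\kappa\sigma/\sqrt{w_s}$. By induction, $u_s\le128\kappa\sigma/\sqrt{w_s}$. Stop at the last $s$ with $w_s\le n$. Then $w_s>n/2^k$, and $2^k\le(2\kappa)^C$.

\emph{Part (b).} If $Mn\le12\kappa^2$, output $0$. Otherwise follow $\dot\theta=\hat G(\theta)$ from $0$ until the time $T$ given by $e^{\mu T}=Mn/(12\kappa^2)$. Euler's method does this to any accuracy with a number of evaluations that does not depend on $d$.

The linear part of $\hat G$ is $A=\bar A+\frac1M\sum_j\Delta_j$, where $\bar A$ is the linear part of $\bar G$. Each $\Delta_j$ is centered, depends only on agent $j$, and has norm at most $2L$. For a fixed vector $x$, both $\rms{\Delta_jx}$ and $\rms{\Delta_j^\top x}$ are at most $L\sqrt{3/n}\,\|x\|$.

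Let $\mathsf N=\sum_j\sD_j$. Fix $s\le T$ and a random vector $x$. For $0\le t\le s$, set $\omega=e^{\mu(s-t)/2}\ge1$ and $y=\omega^{\mathsf N}e^{tA}x$. Since $\Delta_j$ commutes with $\sD_i$ for $i\ne j$, and $\sE_j\Delta_j\sE_j=0$,
\[
\dot y=-\frac\mu2\mathsf Ny+\bar Ay+\frac1M\sum_j\big(\sD_j\Delta_j\sD_j+\omega\,\sD_j\Delta_j\sE_j+\omega^{-1}\sE_j\Delta_j\sD_j\big)y .
\]
Using $2L/M\le\mu/4$, and then maximizing over each $\rms{\sD_jy}$, we obtain
\begin{align*}
\frac12\frac{d}{dt}\rms y^2&\le-\mu\rms y^2+\sum_j\Big(\frac{2\omega L\sqrt{3/n}}{M}\rms{\sD_jy}\rms y-\frac\mu4\rms{\sD_jy}^2\Big)\\
&\le\Big(-\mu+\frac{12\kappa^2\mu\omega^2}{Mn}\Big)\rms y^2 .
\end{align*}
Since $\int_0^s\mu\omega^2dt\le e^{\mu T}$, it follows that $\rms{e^{sA}x}\le e^{1-\mu s}\rms{e^{\mu s\mathsf N/2}x}$.

The final error is $-e^{TA}\ts+\int_0^Te^{sA}\xi\,ds$, where $\xi=\hat G(\ts)$. We have $\mathsf N\ts=0$ and $\mathsf N\xi=\xi$. The $L^2$ norm of the error is therefore at most $12e\kappa^2\sigma/(Mn)+2e\rms\xi/\mu$. Now apply~\eqref{eq:noise}.
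\end{proof}

\section{Analysis of \texttt{FedRHA}}\label{app:up}

\begin{lemma}\label{lem:step}
Suppose that all windows have length at least $w$ and that $\eta\le\mu/(8L^2)$. With $v=v(\varphi)$ and $h_i=h_i(\varphi)$,
\[
v(\Step\varphi)\le\Big(1-\frac{3\eta\mu}2\Big)v+\frac{8\eta L\sqrt v}{M}\sum_ih_i+\frac{15\eta\sigma_\star^2}{\mu Mw}.
\]
\end{lemma}

\begin{proof}
Put $\xi=\hat G(\ts)$ and $Z_i(\theta)=(\hat G_i-\bar G_i)(\theta)-(\hat G_i-\bar G_i)(\ts)$. Then $\hat G=\bar G+\xi+\frac1M\sum_iZ_i$. Each $Z_i$ is $2L$-Lipschitz, vanishes at $\ts$, and has mean zero at every fixed point. The point $\varphi_i=\sE_i\varphi$ is independent of agent $i$, so $\E\ip{\varphi_i-\ts}{Z_i(\varphi_i)}=0$. Therefore
\[
\E\ip{\varphi-\ts}{Z_i(\varphi)}=\E\ip{\sD_i\varphi}{Z_i(\varphi)}+\E\ip{\varphi_i-\ts}{Z_i(\varphi)-Z_i(\varphi_i)}\le4Lh_i\sqrt v .
\]
Expand the square, and use Assumption~\ref{a2} together with $\|\hat G(\varphi)\|\le L\|\varphi-\ts\|+\|\xi\|$. This gives
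\[
v(\Step\varphi)\le(1-2\eta\mu)v+2\eta\sqrt v\rms\xi+\frac{8\eta L\sqrt v}{M}\sum_ih_i+2\eta^2L^2v+2\eta^2\rms\xi^2 .
\]
We have $2\eta\sqrt v\rms\xi\le\eta\mu v/4+4\eta\rms\xi^2/\mu$. Also $2\eta^2L^2\le\eta\mu/4$ and $2\eta^2\le\eta/\mu$. The claim now follows from~\eqref{eq:noise}.
\end{proof}

\begin{lemma}\label{lem:epoch}
Suppose that an epoch starts from an estimator of shape $(w,\dots,w)$ with MSE $v_0$. Averaged over the draws of the epoch, the MSE at its end is at most
\[
2e^{-\beta R}v_0+\frac{15\sigma_\star^2}{\mu^2Mw}.
\]
\end{lemma}

\begin{proof}
Write $\nu=15\sigma_\star^2/(\mu^2Mw)$. Call an agent \emph{exhausted} once it has been drawn $R$ times. Let $\mathcal G_k$ be the event that at most $M/(32\kappa)$ agents are exhausted after $k$ iterations. These events decrease with $k$. Let $v_k$ be the MSE after $k$ iterations; it is a function of the draws made so far.

\emph{One iteration.} Condition on the first $k$ iterations and suppose that $\mathcal G_k$ holds. Let $B$ be the set of exhausted agents, and let $h_i$ refer to the current estimator. By Lemma~\ref{lem:split}, the next split increases neither the MSE nor any $h_i$. It lowers the MSE by at least $\frac p{4M}\sum_{i\notin B}h_i^2$ in expectation. Since $p\le1$, we have $\eta\le\mu/(320L^2)$ and $1-3\eta\mu/2\ge4/5$. Lemma~\ref{lem:step} then gives
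\[
\E v_{k+1}\le\Big(1-\frac{3\eta\mu}2\Big)v_k+\frac1M\sum_{i\notin B}\Big(8\eta L\sqrt{v_k}\,h_i-\frac p5h_i^2\Big)+\frac{8\eta L|B|}{M}v_k+\eta\mu\nu ,
\]
where we used $h_i\le\sqrt{v_k}$ for $i\in B$. Each bracket in the sum is at most $80\eta^2L^2v_k/p=\eta\mu v_k/4$. The term containing $|B|$ is also at most $\eta\mu v_k/4$. Removing the conditioning,
\[
\E[v_{k+1}\mathbf 1_{\mathcal G_{k+1}}]\le(1-\eta\mu)\E[v_k\mathbf 1_{\mathcal G_k}]+\eta\mu\nu .
\]
Since $K\eta\mu=\beta R$, we conclude that $\E[v_K\mathbf 1_{\mathcal G_K}]\le e^{-\beta R}v_0+\nu$.

\emph{Discarded epochs.} Outside $\mathcal G_K$ the final MSE is $v_0$. Let $b=\lfloor M/(32\kappa)\rfloor+1$, so that $b\ge\beta$. If $\mathcal G_K$ fails, some $b$ agents receive at least $Rb$ draws in total. By~\eqref{eq:par}, $Kp/(MR)\le320/(C_0\kappa^{1/R})$. Hence
\[
\mathbb P(\mathcal G_K^c)\le\binom Mb\binom K{Rb}\Big(\frac{bp}M\Big)^{Rb}\le\Big[32e\kappa\Big(\frac{eKp}{MR}\Big)^R\Big]^b\le\Big(\frac{10240e^2}{C_0}\Big)^{Rb}\le e^{-\beta R}.\qedhere
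\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:up}}]
Put $\alpha=2e^{-\beta R}$. An epoch that is followed by $l$ further epochs starts with $w\ge\frac12n2^{-(l+1)R}$. Lemma~\ref{lem:epoch} therefore gives
\[
\E\|\hat\theta-\ts\|^2\le\alpha^J\|\ts\|^2+\frac{30\cdot2^R\sigma_\star^2}{\mu^2Mn}\sum_{l=0}^{J-1}(2^R\alpha)^l .
\]
In (a), the condition $\beta\ge3$ implies $2^R\alpha\le1/2$ and $\alpha\le2^{-\beta R}$. Also $2^{JR}>n/2^R$, and the claim follows.

In (b), we have $R\ge\max\{1,\log_2\kappa\}$. Thus $\kappa^{1/R}\le2$ and~\eqref{eq:par} holds. The claim follows from $2^R\le\sqrt n$ and $R\ge\frac14\log_2n$.
\end{proof}

\section{Proof of the Lower Bound}\label{app:low}

Fix $\beta\in(0,1/2]$, and put $\gamma=1-\beta$ and $T=\lceil\frac12\log_2N\rceil$. We first build operators whose observed samples preserve a subspace that is far from the root. We then hide these operators in a higher dimension, so that no algorithm can leave the subspace. The constants $C$ do not depend on $M$, $N$ or $\beta$.

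\subsection{A Multiplier That Rebalances the Agents}

Let $\omega_j=e^{2\pi\mathrm ij/M}$, and let $I_j$ be the arc of length $2\pi/M$ centered at $\omega_j$. Integrals are taken against the uniform probability measure on the unit circle. For $h\in\R^M$, write $\bar h=\frac1M\sum_jh_j$.

\begin{lemma}\label{lem:mult}
There are an integer $\Delta$ and complex polynomials $q_h$ of degree at most $\Delta$, depending smoothly on $h\in[0,\infty)^M\setminus\{0\}$, such that $q_h(0)=1$ and
\[
\sup_{|\zeta|=1}|q_h(\zeta)|\le C,\qquad h_j\sup_{I_j}|q_h|\le C\bar h,\qquad\sum_jh_j^2\sup_{I_j}|\partial_\delta q_h|^2\le C\|\delta\|^2 .
\]
Here $\partial_\delta$ is the derivative with respect to $h$ in the direction $\delta\in\R^M$.
\end{lemma}

\begin{proof}
Let $\varrho=1-1/(2M)$, and define
\[
H_h(\zeta)=\frac1M\sum_jh_j\frac{\omega_j+\varrho\zeta}{\omega_j-\varrho\zeta},\qquad f_h=\frac{2\bar h}{\bar h+H_h}.
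\]
Then $H_h(0)=\bar h$, so $f_h(0)=1$. The $j$-th fraction has real part $(1-\varrho^2|\zeta|^2)/|\omega_j-\varrho\zeta|^2$, which is positive for $|\zeta|<1/\varrho$. On $I_j$ it is at least $M/32$, because $1-\varrho^2\ge1/(2M)$ and $|\omega_j-\varrho\zeta|\le4/M$ there. Thus
\[
|\bar h+H_h|\ge\bar h+h_j/32\quad\text{on }I_j .
\]
This proves $|f_h|\le2$ on the circle and $h_j|f_h|\le64\bar h$ on $I_j$.

Next, $\partial_\delta f_h=[2\bar\delta-f_h(\bar\delta+H_\delta)]/(\bar h+H_h)$. Hence $h_j|\partial_\delta f_h|\le C(|\bar\delta|+|H_\delta|)$ on $I_j$. Since $M\bar\delta^2\le\|\delta\|^2$, it remains to show that $\sum_j\sup_{I_j}|H_\delta|^2\le C\|\delta\|^2$.

We have $H_\delta=\bar\delta+2\sum_{k\ge1}\varrho^k\hat\delta_k\zeta^k$, where $\hat\delta_k=\frac1M\sum_j\delta_j\omega_j^{-k}$. Any $M$ consecutive values of $|\hat\delta_k|^2$ sum to $\|\delta\|^2/M$, and $\varrho^{2M}\le1/e$. Parseval's identity gives $\int|H_\delta|^2\le C\|\delta\|^2/M$ and $\int|H_\delta'|^2\le CM\|\delta\|^2$. As in Gallagher's proof of the large sieve~\cite{Gal}, we bound the supremum on an arc by the mean plus the variation:
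\[
\sup_{I_j}|H_\delta|^2\le\Big(M\int_{I_j}|H_\delta|+2\pi\int_{I_j}|H_\delta'|\Big)^2\le2M\int_{I_j}|H_\delta|^2+\frac{8\pi^2}{M}\int_{I_j}|H'_\delta|^2 .
\]
Summing over $j$ proves the third bound for $f_h$.

Finally, let $q_h$ be the Taylor polynomial of $f_h$ of degree $\Delta$. The three bounds are invariant under scaling of $h$, so we may restrict to the compact set $\{\bar h=1\}$. On this set, $f_h$ and its first derivatives in $h$ are analytic and uniformly bounded on the disc $|\zeta|\le\varrho^{-1/2}$. Their Taylor series therefore converge on the unit circle uniformly in $h$. For large $\Delta$, the bounds hold for $q_h$ with a larger universal constant.
\end{proof}

\subsection{The Core Instance}

\textbf{The chain.} For every $k$, the Margulis--Gabber--Galil graph on $k^2$ vertices is $8$-regular, and its nontrivial eigenvalues have modulus at most $5\sqrt2$~\cite[Section~8]{HLW}. Take $k=8^{3N+1}$ and call the vertex set $\mathcal S$. One transition of each agent consists of six steps of the random walk on this graph. Since $(5\sqrt2/8)^6<1/2$, Assumption~\ref{a3} holds with $\trel=1$. The chain is reversible, its stationary law is uniform, and its mixing time is $O(\log|\mathcal S|)=O(N)$.

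Call two states \emph{close} if their graph distance is at most $6N$. Each state is close to at most $8^{6N+1}=|\mathcal S|/8$ states. By Dirac's theorem, the graph that joins states which are not close has a Hamiltonian cycle. We can therefore partition $\mathcal S$ into pairs of states that are not close.

Let $\mathcal H$ be a Euclidean space with one basis vector for each pair. Define $m(o)\in\mathcal H$ to be this basis vector for one member of the pair, and its negative for the other. Then $\E m(o)=0$. Let $O_j$ be the set of states visited by agent $j$. Any two of them are close, so the vectors $m(o)$, $o\in O_j$, are orthonormal.

\textbf{The space.} A point is a triple $z=(x,a,\psi)$ of the following form.
\begin{itemize}
\item $x=(p_j,y_j)_{j\in[M]}$, with $p_j\in\R$ and $y_j\in\mathcal H$.
\item $a=(a_0,\dots,a_T)\in\R^{T+1}$ is the signal.
\item $\psi=(\psi_{t,j})_{0\le t\le T,\,j\in[M]}$ holds the marks. Each $\psi_{t,j}$ is a polynomial of degree at most $t\Delta$, with coefficients in the complexification of $\mathcal H$. Its squared norm is $\int_{I_j}\|\psi_{t,j}(\zeta)\|^2$.
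\end{itemize}
A nonzero polynomial cannot vanish on an arc. The points thus form a finite-dimensional real Euclidean space, which we identify with $\R^D$. In this appendix we write $h_j=(\sum_t\|\psi_{t,j}\|^2)^{1/2}$.

The root $z^\star$ is given by $p_j^\star=1$, $y_j^\star=0$, $a_t^\star=\gamma^t/12$ and $\psi^\star=0$. We write $e=z-z^\star=(e_x,e_a,\psi)$.

\textbf{The maps.} Let $S$ move each level $t<T$ to level $t+1$, discard level $T$, and put zero at level $0$. Define $\mathcal A(\psi)=S(q_h\psi)$, with $\mathcal A(0)=0$. The map $\psi\mapsto h$ is $1$-Lipschitz. Lemma~\ref{lem:mult} and the product rule along line segments show that
\begin{equation}\label{eq:A}
\mathcal A\text{ is }C\text{-Lipschitz},\qquad\|\mathcal A(\psi)\|\le C_2\sqrt M\,\bar h
\end{equation}
for a universal constant $C_2$.

Let $\phi(x)=\frac16(\frac12-\|e_x\|)_+$. Define $b(x)$ to be the pair $(a,\psi)$, supported on level $0$, with $a_0=\phi(x)$ and $\psi_{0,j}=\phi(x)y_j/p_j$. We set $b(x)=0$ where $\phi(x)=0$. On the support of $\phi$ we have $p_j\ge\frac12$ and $\|y\|\le\frac12$. There, the vector $(1,(y_j/p_j)_j)$ has norm at most $\sqrt2$, and its derivative has norm at most $2\sqrt2$. Hence $b$ is $\frac12$-Lipschitz. Put
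\[
Y(z)=b(x)+(\gamma Sa,\,2\gamma\mathcal A(\psi))-(a,\psi)=b(x)-b(x^\star)+(\gamma Se_a-e_a,\ 2\gamma\mathcal A(\psi)-\psi).
\]

We also use a second norm and a scalar weight:
\[
[e]^2=\|e_x\|^2+\beta\|e_a\|^2+\|e_a-\gamma Se_a\|^2+\|\psi\|^2,\qquad g(z)=\frac{\beta\|e\|^2}{[e]^2}.
\]
We have $\sqrt\beta\|e\|\le[e]\le3\|e\|$, and so $g\le1$.

Let $h_j^o$ be defined like $h_j$, but counting only the coordinates of $\mathcal H$ whose pair has no member close to $o$. Let $u_j(o)$ be the $x$-vector with $(p_j,y_j)=(1,m(o))$ and all other entries zero. The core operators are
\begin{equation}\label{eq:core}
\boxed{F_j(z,o)=\frac1\beta\Big(Mu_j(o)-x,\ \ g(z)Y(z)\Big)-4C_2\sqrt{\frac M\beta}\;h_j^o\,\frac e{\|e\|}.}
\end{equation}
At $e=0$, both $gY$ and the last term are defined to be zero. Let $\bar F=\frac1M\sum_j\E F_j(\cdot,o)$.

\begin{lemma}\label{lem:core}
Each $F_j(\cdot,o)$ is $\ell$-Lipschitz, where $\ell=C(1/\beta+\sqrt{M/\beta})$ with $C\ge1$. Moreover, $\bar F(z^\star)=0$ and $\ip{\bar F(z)}{e}\le-\frac14\|e\|^2$ for all $z$.
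\end{lemma}

\begin{proof}
By~\eqref{eq:A}, the map $Y$ is $C$-Lipschitz and $\|Y\|\le C[e]$. Also $\|\nabla g\|\le2g/\|e\|+6g/[e]\le12/[e]$. Hence $gY$ is $C$-Lipschitz. The function $h_j^o$ is a seminorm of $e$ bounded by $\|e\|$, so $h_j^oe/\|e\|$ is $2$-Lipschitz. This proves the first claim.

The average of $Mu_j(o)-x$ over $j$ and $o$ is $-e_x$, which gives $\bar F(z^\star)=0$. For monotonicity we use three estimates:
\begin{align*}
\ip{e_a-\gamma Se_a}{e_a}&=\tfrac12\|e_a-\gamma Se_a\|^2+\tfrac12\big(\|e_a\|^2-\gamma^2\|Se_a\|^2\big)\ge\tfrac12\|e_a-\gamma Se_a\|^2+\tfrac\beta2\|e_a\|^2,\\
\ip{b(x)-b(x^\star)}{(e_a,\psi)}&\le\tfrac12\|e_x\|\big((e_a)_0^2+\|\psi\|^2\big)^{1/2}\le\tfrac14[e]^2,\\
\ip{2\gamma\mathcal A(\psi)}{\psi}&\le2C_2\sqrt M\,\bar h\,[e].
\end{align*}
The second holds because $b$ is supported on level $0$ and $(e_a)_0=(e_a-\gamma Se_a)_0$. Since $g\le1$, the first term of~\eqref{eq:core} contributes to $\ip{\bar F(z)}e$ at most
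\[
\frac g\beta\Big(-\frac14[e]^2+2C_2\sqrt M\,\bar h\,[e]\Big)\le-\frac14\|e\|^2+2C_2\sqrt{\frac M\beta}\,\bar h\,\|e\| .
\]
A fixed pair has a member close to a uniformly random $o$ with probability at most $1/4$. If $h_j>0$, it follows that $\E h_j^o\ge\E(h_j^o)^2/h_j\ge h_j/2$. The last term of~\eqref{eq:core} thus contributes at most $-2C_2\sqrt{M/\beta}\,\bar h\|e\|$. Adding the two contributions completes the proof.
\end{proof}

\textbf{The invariant subspace.} Given the visited sets $O_1,\dots,O_M$, let $V$ consist of the points that satisfy the following conditions.
\begin{itemize}
\item[(i)] For each $j$, we have $y_j=\sum_{o\in O_j}y_{j,o}\,m(o)$ with $\sum_oy_{j,o}=p_j$.
\item[(ii)] For each $t$ and $j$, we have $\psi_{t,j}=\sum_{o\in O_j}\psi_{t,j,o}\,m(o)$ with scalar polynomials $\psi_{t,j,o}$. The polynomial $s_t=\sum_o\psi_{t,j,o}$ is the same for all $j$, and $s_t(0)=2^ta_t$.
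\end{itemize}
These conditions are linear, so $V$ is a subspace.

\begin{lemma}\label{lem:trap}
If $z\in V$ and $o\in O_j$, then $F_j(z,o)\in V$. Moreover, $\dist(z^\star,V)\ge\delta_0:=N^{-\beta}/34$.
\end{lemma}

\begin{proof}
All states of $O_j$ are close to $o$. Hence $h_j^o=0$, and the last term of~\eqref{eq:core} vanishes. Both $u_j(o)$ and $x$ satisfy (i). By (i), the pair $b(x)$ satisfies (ii) with $s_0\equiv\phi(x)$. At level $t+1$, the pair $(\gamma Sa,2\gamma\mathcal A(\psi))$ has signal $\gamma a_t$ and common sum $2\gamma q_hs_t$. The value of this sum at $0$ is $2^{t+1}\gamma a_t$, so this pair also satisfies (ii). Since $g$ is a scalar, $F_j(z,o)\in V$.

For $z\in V$, the mean value property and the Cauchy--Schwarz inequality give
\[
4^Ta_T^2=|s_T(0)|^2\le\sum_j\int_{I_j}\Big|\sum_{o\in O_j}\psi_{T,j,o}\Big|^2\le N\|\psi\|^2 .
\]
As $4^T\ge N$, we obtain $\|z-z^\star\|^2\ge(a_T-a_T^\star)^2+a_T^2\ge\gamma^{2T}/288$. Finally, $\gamma\ge\max\{1/2,\,2^{-2\beta}\}$, so $\gamma^{2T}\ge N^{-2\beta}/4$.
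\end{proof}

\subsection{From an Invariant Subspace to All Algorithms}

Lemma~\ref{lem:trap} already covers algorithms whose queries and output lie in the span of earlier responses. To cover all algorithms, we make the responses remain in $V$ when a query is slightly outside $V$. One map must do this for every possible $V$.

\begin{lemma}\label{lem:snap}
Let $\mathcal V$ be a finite family of subspaces of $\R^D$, and let $\epsilon>0$. There are $\tau\in(0,\epsilon]$ and a $2$-Lipschitz map $\Psi:\R^D\to\R^D$ with $\Psi(0)=0$ such that:
\begin{enumerate}
\item[(a)] $\|\Psi(z)-z\|\le\epsilon$ for all $z$, and $\Psi(z)=z$ if $\dist(z,V)\ge\epsilon$ for every $V\in\mathcal V$;
\item[(b)] $\Psi(z)\in V$ whenever $V\in\mathcal V$ and $\dist(z,V)\le\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
Close the family under intersections, and list it as $V_1,\dots,V_k$ in order of nondecreasing dimension. Choose $B_0$ such that $\dist(y,V_i\cap V_j)\le B_0\dist(y,V_i)$ for all $i,j$ and all $y\in V_j$. This is possible because the two distances are seminorms on $V_j$ with the same kernel. Put
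\[
A=2k+1,\qquad r_1=\epsilon/A,\qquad r_{i+1}=\frac{r_i}{AB_0+k+1},\qquad\tau=r_{k+1}.
\]
Let $\Psi_i$ keep the component of $z$ in $V_i$, and rescale the orthogonal component from length $u$ to length $\min\{u,\frac A{A-1}(u-r_i)_+\}$. This map is $\frac A{A-1}$-Lipschitz and moves points by at most $r_i$. It fixes points with $u\ge Ar_i$, and it sends points with $u\le r_i$ into $V_i$. Set $\Psi=\Psi_1\circ\dots\circ\Psi_k$. The Lipschitz bound and (a) follow at once.

We claim that $\Psi_1\circ\dots\circ\Psi_{j-1}$ maps $V_j$ into $V_j$, and prove this by induction on $j$. Start from a point of $V_j$ and apply the maps in turn. Those with $V_i\subset V_j$ preserve $V_j$. If no other map moves the point, we are done.

Otherwise, let $\Psi_i$ be the first map with $V_i\not\subset V_j$ that moves the current point $y\in V_j$. Then $V_i\cap V_j=V_l$ for some $l<i$, and $\dist(y,V_l)\le AB_0r_i$. When the turn of $\Psi_l$ comes, the point is within $(AB_0+k)r_{l+1}\le r_l$ of $V_l$. So $\Psi_l$ sends it into $V_l$. By the induction hypothesis, it ends in $V_l\subset V_j$. This proves the claim.

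Now suppose that $\dist(z,V_j)\le\tau$. After $\Psi_k,\dots,\Psi_{j+1}$, the point is within $(k+1)r_{j+1}\le r_j$ of $V_j$. Thus $\Psi_j$ sends it into $V_j$, and the claim gives (b).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:low}}]
\emph{Step 1: The embedded instance.} Apply Lemma~\ref{lem:snap} to the subspaces $V$ that arise from all possible trajectories, with $\epsilon=\delta_0/(16(\ell+1))$. Put $B=4(M+\beta^{-1/2})$. We have $\|z^\star\|\le\sqrt M+\beta^{-1/2}$ and $\|F_j(z^\star,o)\|\le3M/\beta$. Hence $\|z^\star\|\le B$ and $\|F_j(0,o)\|\le\ell B$.

Let $\Phi_j(z,o)=F_j(z,o)+z/4$ and $\chi(\theta)=\min\{1,(4-\|\theta\|/B)_+\}$. For a matrix $U\in\R^{d\times D}$ with orthonormal columns, define
\[
G_j(\theta,o)=-\frac\theta4+\chi(\theta)\,U\,\Phi_j\big(\Psi(U^\top\theta),o\big),\qquad\ts=Uz^\star .
\]
On the support of $\chi$, the factor $\Phi_j$ has norm at most $C\ell B$. So $G_j(\cdot,o)$ is $C\ell$-Lipschitz.

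We check Assumption~\ref{a2} with constant $1/8$. Put $z=U^\top\theta$. If $\chi$ is replaced by $1$, the mean operator becomes
\[
-\tfrac14(\theta-Uz)+U\bar F(z)+U\big[\bar\Phi(\Psi(z))-\bar\Phi(z)\big].
\]
By Lemma~\ref{lem:core}, the sum of the first two terms satisfies Assumption~\ref{a2} with constant $1/4$. The last term vanishes unless $z$ is within $\epsilon$ of some $V$. In that case $\|z-z^\star\|\ge\delta_0/2$, and the term has norm at most $(\ell+1)\epsilon\le\|z-z^\star\|/8$. This leaves the constant $1/8$.

Where $\chi<1$, the true mean operator is a convex combination of this operator and $-\theta/4$. At such points $\|\theta-\ts\|\ge2\|\ts\|$, so $\ip{-\theta/4}{\theta-\ts}\le-\frac18\|\theta-\ts\|^2$ as well.

\emph{Step 2: The algorithm stays near $V$.} Suppose that the algorithm makes at most $Q$ evaluations. Fix the trajectories, which determine $V$, and fix the algorithm's random bits. Draw $U$ uniformly. Run the algorithm against a modified oracle in which $\Phi_j$ is replaced by its orthogonal projection onto $V$. Let $\theta_1,\dots,\theta_Q$ be the queries, padded with zeros if necessary, and let $\theta_{Q+1}$ be the output. Let $\mathcal Y_k$ be the span of $UV$ and $\theta_1,\dots,\theta_k$.

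The point $\theta_{k+1}$ is determined by the restriction of $U$ to $V$ and by $U^\top\theta_1,\dots,U^\top\theta_k$. Given these data, the law of $U$ is invariant under orthogonal maps of $\R^d$ that fix $\mathcal Y_k$ pointwise. Let $\xi_{k+1}$ be the normalized component of $\theta_{k+1}$ orthogonal to $\mathcal Y_k$, or zero if that component vanishes. The invariance gives
\[
\E\|U^\top\xi_{k+1}\|^2\le\frac D{d-D-Q}.
\]
Every $\theta\in\mathcal Y_{Q+1}$ satisfies $\dist(U^\top\theta,V)^2\le\|\theta\|^2\sum_k\|U^\top\xi_k\|^2$. Choose an integer
\[
d\ge D+Q+32B^2D(Q+1)/\tau^2 .
\]
By Markov's inequality, with probability at least $1/2$, every $\theta_k$ of norm at most $4B$ satisfies $\dist(U^\top\theta_k,V)\le\tau$.

On this event the modified oracle agrees with the true one at every query. For queries of norm at most $4B$, this follows from Lemmas~\ref{lem:trap} and~\ref{lem:snap}(b). For larger queries, $\chi=0$. Hence the true output is $\hat\theta=\theta_{Q+1}$. If $\|\hat\theta\|\le4B$, then
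\[
\|\hat\theta-\ts\|\ge\|U^\top\hat\theta-z^\star\|\ge\delta_0-\tau\ge\delta_0/2 .
\]
Otherwise $\|\hat\theta-\ts\|\ge3B\ge\delta_0$. Averaging over the trajectories and the random bits, we find a fixed $U$ for which the MSE is at least $\delta_0^2/8$.

\emph{Step 3: Scaling.} Replace $G_j(\theta,o)$ by $8\mu G_j(B\theta,o)/B$. This is a known change of units, so Step 2 still applies. The new root has norm at most $1$, and Assumption~\ref{a2} holds with constant $\mu$. The Lipschitz constants and the norms of the values at $0$ are at most $C_3\mu(1/\beta+\sqrt{M/\beta})$, for a universal $C_3\ge1$.

Take $C_1=8C_3^2$ and $\beta=\lambda/2\le1/2$. Then $1/\beta\le\kappa/(2C_3)$ and $\sqrt{M/\beta}\le\kappa/(2C_3)$. So Assumption~\ref{a1} holds with the given $L$ and $\sigma=1$. The MSE is at least
\[
\frac{\delta_0^2}{8B^2}\ge\frac{c_1N^{-2\beta}}{M^2+1/\beta}\ge\frac{c_1N^{-\lambda}}{M^2+\kappa}.\qedhere
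\]
\end{proof}

\end{document}
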